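# Local Error and Bias in One-Shot Federated Learning from a Single Convexity Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Garin, Evgeniou and Vayatis, which bounds the mean squared error (MSE) and the bias of a local empirical risk minimizer under fourth-moment assumptions. First, we write the gradient inequality for convex functions at a point near the linearized estimator. Two choices of that point give a deterministic bound on the linearization error, valid for every sample. The theorem then follows from the Cauchy–Schwarz and Markov inequalities, with all the required moments obtained by counting pairings. The argument also establishes the single logarithm of the dimension stated in the theorem, where the earlier argument yields its square.

**Keywords:** Federated Learning; Empirical Risk Minimization; Bias; Convexity; Moment Inequalities

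## 1 Introduction

In one-shot federated learning, each node fits a parameter to its own data and a server averages the results once. Averaging reduces variance but leaves a common bias in place. The choice of weights therefore depends on two local quantities, the MSE and the squared bias. Theorem 1 of Garin, Evgeniou and Vayatis (hereafter GEV) states that these are $O(1/n_i)$ and $O(1/n_i^2)$ at a node with $n_i$ observations, with explicit dependence on the regularity parameters and the dimension.

We address two questions: (i) how little is needed to prove this theorem, and (ii) can a short proof retain the stated dependence on the dimension? Both are answered by one fact: a minimizer $\hat\theta$ of a differentiable convex function $\hat R$ satisfies

$$\langle\nabla\hat R(x),\hat\theta-x\rangle\le 0\quad\text{for every feasible }x.\tag{1}$$

Since $x$ is ours to choose, we can place it where Taylor's formula applies without first locating $\hat\theta$.

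Section 2 reviews earlier proofs, and Section 3 fixes the setting. Section 4 states the theorem and its consequences for aggregation. Section 5 contains the proof.

## 2 Related works

Zhang et al. (2013) proved local bounds of this type under eighth-moment assumptions. Huang and Huo (2015) obtained similar bounds, and Rosenblatt and Nadler (2016) derived asymptotic expansions. The recent work of Tepavčević et al. (2026) still takes its local upper bounds from Zhang et al.

The simplest earlier proof we know is that of GEV, who shortened the argument of Zhang et al. and reduced the moments to order four. It introduces three good events and uses four lemmas. On the good events it proves local strong convexity of the empirical risk, localizes the minimizer, and expands the stationarity equation. Its moment lemma is imported from Zhang et al. The proof below uses two lemmas, both proved in full. It has no strong convexity step, no stationarity equation and no separate localization. Its bias estimate involves no exceptional event.

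Several ingredients are classical. Comparing a convex minimizer directly with the minimizer of a quadratic approximation is the method of Hjort and Pollard (1993); see also Niemiro (1992). Kuchibhotla (2018) obtains deterministic linearization bounds from fixed-point theorems, and Lemma 1(a) below is a variant of those bounds. Inequality (1), and the device of perturbing the test point, go back to Minty (1962). The matrix estimate in Lemma 2 is essentially the type 2 inequality for trace classes of Tomczak-Jaegermann (1974), proved by the standard expansion of an even trace power; Tropp (2016) gives sharper forms. Our contribution is the directional bound of Lemma 1(b) and its combination with part (a), which reduces the bias estimate to one application of Cauchy–Schwarz.

## 3 Setup and main assumptions

### 3.1 Federated statistics

Let $\ell:\Theta\times\mathcal Z\to\mathbb R_+$ be a loss, with $\Theta\subset\mathbb R^d$, and let $R(\theta)=\mathbb E\,\ell(\theta;Z)$. Node $i\in[m]$ holds $n_i$ copies $Z_{ij}$ of $Z$, and all $N=\sum_i n_i$ observations are independent. The node computes any measurable minimizer

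$$\hat\theta_i\in\arg\min_{\theta\in\Theta}\hat R_i(\theta),\qquad \hat R_i(\theta)=\frac1{n_i}\sum_{j=1}^{n_i}\ell(\theta;Z_{ij}).$$

For a deterministic probability vector $w$, the server returns $\hat\theta_w=\sum_iw_i\hat\theta_i$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The letter $c$ denotes a numerical constant that may change from line to line.

### 3.2 Regularity Assumptions

The hypotheses are those of GEV.

**Assumption 1** (Unicity). The risk $R$ has a unique minimizer $\theta^*$, which is interior to $\Theta$.

**Assumption 2** (Parameter space). The set $\Theta$ is convex and compact. Put $M=\sup_{\theta\in\Theta}\|\theta-\theta^*\|$.

**Assumption 3** (Loss function smoothness). Each $\ell(\cdot;z)$ is convex and twice differentiable. On a ball $B_\rho(\theta^*)\subset\Theta$ of radius $\rho>0$, its Hessian is $L(z)$-Lipschitz, and for $\theta$ in this ball

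$$\|L(Z)\|_{L^4}\le L,\qquad\|L(Z)-\mathbb EL(Z)\|_{L^4}\le L,\qquad\|\nabla\ell(\theta;Z)\|_{L^4}\le G.$$

**Assumption 4** (Risk function smoothness). The risk is twice differentiable, and there are $\lambda,H>0$ such that $\nabla^2R(\theta^*)\succeq\lambda I_d$ and

$$\|\nabla^2\ell(\theta;Z)-\nabla^2R(\theta)\|_{L^4}\le H\qquad\text{for }\theta\in B_\rho(\theta^*).$$

The bounds involving $G$ and $H$ will be used only at $\theta^*$.

## 4 Federated Estimation from Local Bounds

### 4.1 Upper Bounds on Local MSE and Local Bias

Define

$$\kappa=\frac L\lambda+\frac1\rho,\qquad\alpha=\frac{H+\kappa G}{\lambda},\qquad\beta=\frac{\sqrt{\log(2d)}\,H+\kappa G}{\lambda}.$$

**Theorem 1.** *Under Assumptions 1 to 4, for every node $i$ and every $n_i\ge1$,*

$$\mathbb E\|\hat\theta_i-\theta^*\|^2\le\frac{cG^2}{\lambda^2n_i}+\frac{cM^2(1+\beta^4)}{n_i^2},\tag{2}$$

$$\|\mathbb E\hat\theta_i-\theta^*\|\le\frac{cM\alpha\beta}{n_i}.\tag{3}$$

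*In particular,*

$$\|\mathbb E\hat\theta_i-\theta^*\|^2\le\frac C{n_i^2}\left(\frac{\log(2d)H^2G^2}{\lambda^4}+\frac{L^2G^4}{\lambda^6}+\frac{\log(4d)H^4}{\lambda^4}\right),\tag{4}$$

*where $C$ depends only on $M$, $\rho$ and $L/\lambda$ (and on $G/H$ when $L=0$).*

Inequalities (2) and (4) are Theorem 1 of GEV, as stated in their Section 6.1, with the $O(1/n_i^2)$ remainder made explicit. Section 4.3 discusses the constant $C$.

Write the right side of (2) as $V/n_i+D/n_i^2$, and that of (3) as $B/n_i$. By independence, the variance of $\hat\theta_w$ is at most $\sum_i w_i^2\,\mathbb E\|\hat\theta_i-\theta^*\|^2$. Its bias is controlled by the triangle inequality. This gives the aggregated bound.

**Corollary 2.** *Under the same assumptions,*

$$\mathbb E\|\hat\theta_w-\theta^*\|^2\le V\sum_i\frac{w_i^2}{n_i}+D\sum_i\frac{w_i^2}{n_i^2}+B^2\Big(\sum_i\frac{w_i}{n_i}\Big)^2.$$

*For $w_i=n_i/N$, the right side equals $V/N+Dm/N^2+B^2m^2/N^2$.*

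### 4.2 Optimization of the Weights

GEV choose their weights by minimizing $F(w)=\sum_i(a_iw_i^2+b_iw_i)$ over probability vectors. Here $a_i>0$ stands for the local variance and $b_i$ for the local squared bias, and Theorem 1 suggests $a_i\propto1/n_i$ and $b_i\propto1/n_i^2$. Their water-filling solution is

$$w_i^*=\frac{(\tau-b_i)_+}{2a_i},\qquad\text{with }\tau\text{ chosen so that }\sum_iw_i^*=1.$$

It can be verified directly. Since $2a_iw_i^*+b_i=\tau+(b_i-\tau)_+$, every probability vector $w$ satisfies

$$F(w)-F(w^*)=\sum_ia_i(w_i-w_i^*)^2+\sum_i(b_i-\tau)_+w_i\ge0.$$

### 4.3 Discussion

#### 4.3.1 The Constant in the Bias Bound

GEV absorb $M$, $\rho$ and $\delta_\rho=\min\{\rho,\rho\lambda/(4L)\}$ into their constants. When $L\ge\lambda/4$, we have $L/\lambda=\rho/(4\delta_\rho)$, so our $C$ depends on exactly the same quantities. This case can always be arranged without changing $\delta_\rho$, because $L$ is only an upper bound.

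For small $L$, no constant depending only on $M,\rho,\delta_\rho$ makes (4) true. Take $\Theta=[-1,1]$ and $\ell(\theta;z)=(\theta-z)^2/2$. Let $Z$ equal $2$ with probability $1/3$ and $-1$ otherwise. The assumptions hold with $\theta^*=0$, $M=\lambda=1$, $\rho=\delta_\rho=1/2$, $G=3$ and $L=H=\epsilon$, for any $\epsilon\in(0,1/4]$. With one observation the bias is $-1/3$, while the bracket in (4) tends to zero with $\epsilon$. Inequality (3) covers all cases with a numerical constant.

#### 4.3.2 The Logarithm of the Dimension

Lemma 4 of GEV deduces a term $\log(4d)H^4$ from their moment bound (13), which contains $\log^2(2d)H^4$. With constants independent of $d$, that argument gives a squared logarithm in the last term of (4). Our proof gives the single logarithm as stated, because the factor $\alpha$ in (3) does not involve $d$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Drop the index $i$. Translate so that $\theta^*=0$, and divide the loss by $\lambda$ so that $\lambda=1$. This leaves $\kappa,\alpha,\beta$ unchanged. We may assume $G>0$, since the case $G=0$ follows by letting the upper bound $G$ decrease to zero.

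Put $A=\nabla^2R(0)\succeq I_d$. On $B_\rho(0)$, the second-order Taylor expansion of $\ell(x;Z)$ has remainder at most $L(Z)\|x\|^3/6$. Taking expectations and identifying coefficients gives $\mathbb E\nabla\ell(0;Z)=\nabla R(0)=0$ and $\mathbb E\nabla^2\ell(0;Z)=A$. Hence

$$v=-A^{-1}\nabla\hat R(0)\qquad\text{and}\qquad P=\nabla^2\hat R(0)-A$$

are averages of centered i.i.d. terms. The vector $v$ is the linearized estimator. Set

$$r=\hat\theta-v,\qquad t=\|v\|+\frac G{\sqrt n},\qquad\Lambda=\frac1\rho+\frac1n\sum_jL(Z_j).$$

For $\|u\|\le1$, define

$$\eta(u)=\frac{\|Pv\|}t+\|Pu\|+2\Lambda t,\qquad W=2\|P\|+2\Lambda t,$$

so that $2t/\rho\le\eta(u)\le W$.

The first lemma is deterministic.

**Lemma 1.**

*(a) If $W<1$, then $\|r\|\le Wt$.*

*(b) For every unit vector $e$, and whatever the value of $W$, we have $\langle e,r\rangle\le3MW\eta(A^{-1}e)$.*

The second lemma supplies the moments.

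**Lemma 2.** *Let $X$ be a centered symmetric $d\times d$ random matrix and $Y$ a centered random vector in $\mathbb R^d$, possibly dependent, with finite fourth moments. The average $(\bar X,\bar Y)$ of $n$ independent copies of $(X,Y)$ satisfies*

$$\|\bar Y\|_{L^4}\le\frac{c\|Y\|_{L^4}}{\sqrt n},\qquad\|\bar X\bar Y\|_{L^2}\le\frac{c\|X\|_{L^4}\|Y\|_{L^4}}n,\qquad\|\bar X\|_{L^4}\le c\sqrt{\frac{\log(2d)}n}\,\|X\|_{L^4}.$$

For deterministic $u$ with $\|u\|\le1$, Lemma 2 gives

$$\|t\|_{L^4}\le\frac{cG}{\sqrt n},\quad\|Pu\|_{L^4}\le\frac{cH}{\sqrt n},\quad\|Pv\|_{L^2}\le\frac{cHG}n,\quad\|P\|_{L^4}\le cH\sqrt{\frac{\log(2d)}n}.\tag{5}$$

**Local bias.** Minkowski's inequality gives $\|\Lambda\|_{L^4}\le\kappa$, so $\|\Lambda t\|_{L^2}\le c\kappa G/\sqrt n$. Since $t\ge G/\sqrt n$, it follows from (5) that

$$\|W\|_{L^2}\le\frac{c\beta}{\sqrt n},\qquad\|\eta(u)\|_{L^2}\le\frac{c\alpha}{\sqrt n}.$$

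Let $e$ be a deterministic unit vector with $\langle e,\mathbb E\hat\theta\rangle=\|\mathbb E\hat\theta\|$. As $\mathbb Ev=0$, Lemma 1(b) and Cauchy–Schwarz give

$$\|\mathbb E\hat\theta\|=\mathbb E\langle e,r\rangle\le3M\|W\|_{L^2}\|\eta(A^{-1}e)\|_{L^2}\le\frac{cM\alpha\beta}n.$$

This is (3).

**Local MSE.** Lemma 1(a) gives $\|\hat\theta\|\le2t$ when $W<1$, so

$$\mathbb E\|\hat\theta\|^2\le4\,\mathbb Et^2+M^2\,\mathbb P(W\ge1).$$

We have $\mathbb E\Lambda\le\kappa$, and Lemma 2 in dimension one gives $\|\Lambda-\mathbb E\Lambda\|_{L^4}\le c\kappa/\sqrt n$. By (5) and Markov's inequality for fourth moments,

$$\mathbb P(W\ge1)\le\mathbb P(\Lambda>2\kappa)+\mathbb P\big(2\|P\|+4\kappa t\ge1\big)\le\frac{c(1+\beta^4)}{n^2}.$$

Together with $\mathbb Et^2\le cG^2/n$, this proves (2).

**The form (4).** In the original scale, expanding the product gives

$$\alpha^2\beta^2\le\frac c{\lambda^4}\Big(\kappa^2\log(2d)H^2G^2+\kappa^4G^4+\log(4d)H^4\Big).$$

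If $L>0$, write $\kappa^4=\kappa^4(\lambda/L)^2\cdot L^2/\lambda^2$ in the middle term. If $L=0$, write $G^4=(G/H)^2H^2G^2$ and merge that term with the first. In both cases (4) follows from (3). ∎

### 5.2 Proofs of the lemmas

**Proof of Lemma 1.** Suppose that $\|u\|\le1$ and $\eta(u)<1$. The point $x=v+tu$ then satisfies $\|x\|\le2t<\rho$. Since $\nabla\hat R(0)=-Av$, Taylor's formula gives

$$\nabla\hat R(x)=-Av+(A+P)x+\xi=tAu+(Pv+tPu+\xi),\qquad\|\xi\|\le\tfrac12\Lambda\|x\|^2\le2\Lambda t^2.$$

By convexity, $\langle\nabla\hat R(x),\hat\theta-x\rangle\le\hat R(\hat\theta)-\hat R(x)\le0$, which is (1). Substituting $\hat\theta-x=r-tu$ and dividing by $t$, we obtain

$$\langle Au,\,r-tu\rangle\le\eta(u)\,\|r-tu\|.\tag{6}$$

Each part of the lemma comes from one choice of $u$.

(a) Suppose that $W<1$ and $\|r\|>Wt$. Choose $s$ with $W<s<\min\{1,\|r\|/t\}$, and take $u=sr/\|r\|$. Then $r-tu$ is a positive multiple of $u$. As $A\succeq I_d$, the left side of (6) is at least $s\|r-tu\|$. Hence $s\le\eta(u)\le W$, a contradiction.

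(b) Take $u=A^{-1}e$, and note that $t\le\rho\,\eta(u)\le M\eta(u)$. If $W<1$, the claim follows from (a). If $W\ge1$, it suffices to show that

$$\langle e,r\rangle\le t+2M\eta(u).$$

When $\eta(u)<1$, this follows from (6), because $\langle e,u\rangle\le1$ and $\|r-tu\|=\|\hat\theta-x\|\le2M$. When $\eta(u)\ge1$, it follows from $\|r\|\le t+M$. ∎

**Proof of Lemma 2.** By homogeneity, assume $\|X\|_{L^4},\|Y\|_{L^4}\le1$. Expand

$$n^4\,\mathbb E\|\bar Y\|^4=\sum_{i,j,k,l}\mathbb E\big[\langle Y_i,Y_j\rangle\langle Y_k,Y_l\rangle\big],\qquad n^4\,\mathbb E\|\bar X\bar Y\|^2=\sum_{i,j,k,l}\mathbb E\langle X_iY_j,X_kY_l\rangle.$$

By independence and centering, a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain in each sum, and each is at most $1$ by Hölder's inequality. This proves the first two bounds.

For the third, let $(X_j')$ be an independent copy of $(X_j)$, let $\varepsilon_j$ be independent uniform signs, and put $S=\sum_j\varepsilon_jX_j$. Jensen's inequality and symmetry give

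$$n\|\bar X\|_{L^4}\le\Big\|\sum_j(X_j-X_j')\Big\|_{L^4}=\Big\|\sum_j\varepsilon_j(X_j-X_j')\Big\|_{L^4}\le2\|S\|_{L^4}.$$

Take $p=\lceil\log(4d)\rceil\ge2$, condition on the $X_j$, and expand $\operatorname{tr}S^{2p}$. A product $\varepsilon_{j_1}\cdots\varepsilon_{j_{2p}}$ has mean zero unless its positions can be split into pairs with equal indices. There are $(2p-1)!!\le p^p$ pairings of the positions, and $|\operatorname{tr}(X_{j_1}\cdots X_{j_{2p}})|\le d\prod_k\|X_{j_k}\|$. Therefore

$$\mathbb E_\varepsilon\|S\|^{2p}\le\mathbb E_\varepsilon\operatorname{tr}S^{2p}\le d\,p^p\Big(\sum_j\|X_j\|^2\Big)^p.$$

Since $2p\ge4$ and $d^{1/p}\le3$, Jensen's inequality gives

$$\mathbb E\|S\|^4\le9p^2\,\mathbb E\Big(\sum_j\|X_j\|^2\Big)^2\le9p^2n^2.$$

As $p\le c\log(2d)$, the third bound follows. ∎

## 6 Conclusion

Both local bounds behind the GEV weighting scheme follow from inequality (6). Testing it along the linearization error localizes the estimator and bounds that error in the same step, which answers question (i). Testing it along a fixed direction gives a factor free of the dimension, and hence the stated single logarithm, which answers question (ii). We do not claim that this remaining logarithm in the bias is necessary.

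## References

Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. arXiv:1910.05480. (Related linearization bounds for penalized estimators.)

Garin, M., Evgeniou, T. and Vayatis, N. A weighting scheme for one-shot federated learning. Working paper, SSRN 4035732.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Huang, C. and Huo, X. (2015). A distributed one-step estimator. arXiv:1511.01443.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 341–346.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics* 20, 1514–1533.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5, 379–404.

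Tepavčević, P., Jakovetić, D. and Savić, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica* 50, 163–182.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. arXiv:1506.04711.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* 14, 3321–3363.
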